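\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{The Abstract Task, Not the Size of the World,\\ Determines the Cost of Learning a State Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small state abstraction lets a Reinforcement Learning (RL) agent act well in tasks far larger than those it has seen, but the agent must first find the abstraction.
We characterize the cost of finding a model reduction by trial and error in arbitrary Partially Observable Markov Decision Processes (POMDPs).
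To every finite abstract MDP we attach a number $\Lambda$, defined by a game on its own states.
Up to factors polynomial in horizon and accuracy, $\Lambda^2\log|\Phi|$ episodes suffice for any class $\Phi$ of candidate abstractions and any sequence of tasks, and $\Lambda$ episodes are necessary in the worst case.
The upper bound needs no coverage, observability, completeness, or reset assumption.
We then show that $\Lambda$ is polynomial, even when the abstract MDP is unknown, if its states are separated in a bisimulation metric.
When the abstraction is also updated recursively, the entries of its update table that occur in training can be recovered exactly.
They then transfer to histories of any length without further data.
\end{abstract}

\section{Introduction}

Someone who has learned a card game at a quiet kitchen table can play it all evening in a crowded hall.
They have no model of the hall.
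They have worked out which few facts about the game to keep in mind, and those facts are the same in both places.

\citet{mustakim2026} model this kind of cross-scale generalization with an abstraction that compresses the histories of an infinite POMDP into a small MDP.
They bound the test loss of an agent that is given such a model reduction, and they leave open how an agent could learn one.
This is an old problem \citep{hutter2009,maillard2011}.
Without assumptions on the environment, the guarantees we know of grow polynomially with the number $|\Phi|$ of candidate abstractions \citep{ortner2019}, and the number of candidates with $k$ memory states is exponential in $k$.
\citet{modi2020} show that such a dependence cannot be removed for all abstract tasks at once.
The question is therefore which abstract tasks can be learned efficiently, whatever world they are embedded in.

To see what decides this, picture a committee of candidate abstractions watching one episode.
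Each member announces the abstract state it believes the agent is in.
A member whose announcements do not follow the abstract dynamics loses credibility.
When members predict different rewards, some of them lose credibility as well.
The agent is in trouble only if the members can follow the abstract dynamics, recommend different actions, and still almost never disagree about a reward.
Whether this is possible depends on the abstract MDP alone.

We turn this picture into a game (Section~\ref{sec:game}).
Our main result, Theorem~\ref{thm:main}, shows for every abstract MDP that the game determines the worst-case cost of learning up to a polynomial (Section~\ref{sec:main}).
Section~\ref{sec:sep} bounds this cost for unknown abstract MDPs with separated states.
Section~\ref{sec:transfer} shows when a learned abstraction transfers exactly to longer tasks, and Section~\ref{sec:examples} gives examples that mark the limits of these results.
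Section~\ref{sec:discussion} discusses earlier work.
The proofs of the theorems are in Appendix~\ref{app}.

\section{Background}

A \emph{task} is a POMDP together with a start-state distribution.
It has $A$ actions, a finite observation set $\mathcal O$, and an arbitrary latent state space.
An episode has $H$ steps and produces histories $h_t=(o_1,a_1,R_1,\dots,o_t)$ for $t\le H+1$, with rewards $R_t\in[0,1]$.
We fix weights $w_t\ge0$ with $\sum_{t\le H}w_t\le1$ and call $G=\sum_tw_tR_t$ the return.
The choices $w_t=(1-\gamma)\gamma^{t-1}$ and $w_t=1/H$ give discounted and average reward.
The best expected return of a history-dependent policy is $J^\star$.

An \emph{abstract MDP} $M$ has a finite state set $Z$, a set $Z_1\subseteq Z$ of permitted start states (all of $Z$ unless stated otherwise), transition matrices $P_a$, and mean rewards $r_a:Z\to[0,1]$.
Its optimal values lie in $[0,1]$ and are given by
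\[
V_{H+1}=0,\qquad Q_t(z,a)=w_tr_a(z)+(P_aV_{t+1})(z),\qquad V_t(z)=\max_aQ_t(z,a).
\]
An \emph{abstraction} is any map $\phi$ from histories to $Z$ with $\phi(h_1)\in Z_1$.

\begin{definition}[Model reduction]
The local error of $\phi$ in a task is
\[
e(h_t,a)=\big|\E[R_t\mid h_t,a]-r_a(\phi(h_t))\big|
+\big\|\Pr(\phi(h_{t+1})=\cdot\mid h_t,a)-P_a(\phi(h_t),\cdot)\big\|_1 .
\]
We call $\phi$ an \emph{$\alpha$-reduction} of the task onto $M$ if $\E\sum_{t\le H}e(h_t,a_t)\le\alpha$ under every policy.
It is \emph{exact} if $\alpha=0$.
\end{definition}

Exact reductions are the bisimulations of \citet{givan2003}.
Weighting errors by visitation follows \citet{mustakim2026}.
A reduction predicts rewards and its own next value.It need not predict observations.

The agent is given $M$ and a finite class $\Phi$ of abstractions.
Before each episode, an adversary who has seen the past chooses a task.
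The only restriction is that one fixed, unknown $\phi^\star\in\Phi$ is an $\alpha$-reduction of every chosen task.
Tasks may grow without bound, and no history need ever recur.
We write $J_n^\star$ for the optimal value and $G_n$ for the return in episode $n$.
An unknown abstract MDP is a special case: take $M$ to be the disjoint union of the candidate models, and let each abstraction also name a model.

\section{Results}

\subsection{A game on the abstract state space}\label{sec:game}

The position of the game is a distribution $p$ on $Z$, which records the committee's votes.
The disagreement about the reward of action $a$ is
\[
b(p,a)=\sum_{z,y}p(z)p(y)\,|r_a(z)-r_a(y)| .
\]
At step $t$ the player chooses $a$ and collects $w_t\ip p{r_a}+\lambda b(p,a)$.
An opponent then draws a random stochastic matrix $K$ with $\E K=P_a$, and the position becomes $pK$.
Thus each member follows the abstract dynamics, and the opponent controls only how the members' moves are correlated.

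\begin{definition}[Price of disagreement]
For $\lambda\ge1$, set $U_{H+1}=0$ and
\begin{equation}\label{eq:game}
U_t(p)=\max_a\big\{w_t\ip p{r_a}+\lambda b(p,a)+C_t(p,a)\big\},
\qquad
C_t(p,a)=\inf_{\E K=P_a}\E\,U_{t+1}(pK),
\end{equation}
where $K$ ranges over random stochastic matrices with finitely many values.
For $0<\eps\le1$, the \emph{price of disagreement} $\Lambda(M,\eps)$ is the least $\lambda\ge1$ such that
\begin{equation}\label{eq:price}
U_1(p)\ge\ip p{V_1}-\eps\qquad\text{for every distribution $p$ on $Z_1$.}
\end{equation}
\end{definition}

In words, $\Lambda$ is what the player must be paid for exposing disagreement, to make up for choosing one action on behalf of all members.
The definition mentions neither a POMDP nor a class $\Phi$.
The least $\lambda$ exists and is at most $A^H/\eps$ (Appendix~\ref{app:game}).

\subsection{The price of disagreement characterizes the cost of learning}\label{sec:main}

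\begin{theorem}[Cost of learning a model reduction]\label{thm:main}
Let $M$ be any abstract MDP and let $0<\eps\le1$.

(a) Let $\lambda\ge\Lambda(M,\eps)$.
For every finite class $\Phi$ and every $T$, there is an agent that achieves, against every adversary,
\[
\frac1T\sum_{n=1}^T\E[J^\star_n-G_n]\;\le\;\eps+6\lambda H\alpha+12\lambda H^2\sqrt{\frac{\ln|\Phi|}{T}} .
\]

(b) Let $1\le\lambda<\Lambda(M,\eps)$ and $m=\lceil|Z|H^4\lambda^2\rceil$.
There are a class $\Phi$ of $m$ abstractions and $m$ tasks, each with an exact reduction onto $M$ in $\Phi$, with the following property.
For every agent, one of these tasks, repeated in every episode, gives
\[
\E[J^\star-G_n]\ge\eps/2\qquad\text{for all }n\le\eps\lambda/4 .
\]
\end{theorem}

For exact reductions, $144\Lambda^2H^4\eps^{-2}\ln|\Phi|$ episodes therefore suffice for average loss $2\eps$, while order $\eps\Lambda$ episodes are needed for loss below $\eps/2$.
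The lower bound allows the agent to spend all earlier episodes exploring.
So a family of abstract MDPs can be learned in all environments with polynomially many episodes, and logarithmic dependence on $|\Phi|$, exactly when its price is polynomially bounded.

The agent in (a) keeps exponential weights over $\Phi$ and plays the maximizing action of \eqref{eq:game} at the current vote.
Real candidates need not obey the rules of the game.
The key step (Lemma~\ref{lem:cert}) converts any profit the opponent could make by breaking the rules into a bounded penalty that has mean zero for a correct abstraction.

In the tasks of (b), every candidate predicts the law of its own next state perfectly.
A self-prediction objective therefore cannot distinguish the candidates in these worst cases.

\subsection{Separated abstract states make the cost polynomial}\label{sec:sep}

We measure distances between abstract states under uniformly random actions, using a finite-depth version of the on-policy bisimulation metric \citep{ferns2004,castro2020}.

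\begin{definition}[Separation]
Set $d_0=0$ and
\[
d_n(z,y)=\frac1A\sum_a\Big[|r_a(z)-r_a(y)|+W_{n-1}\big(P_a(z,\cdot),P_a(y,\cdot)\big)\Big],
\]
where $W_{n-1}$ is the least expected value of $d_{n-1}$ over couplings of its arguments.
An abstract MDP is \emph{$(N,\Delta)$-separated} if $d_N(z,y)\ge\Delta$ for all $z\ne y$.
We take $N\ge1$ and $0<\Delta\le1$.
\end{definition}

Each $d_n$ is a pseudometric with values in $[0,n]$.
Its zero set is the $n$th stage of partition refinement.
Hence every $k$-state MDP without two bisimilar states is $(k,\Delta)$-separated for some $\Delta>0$.

Separation is weaker than being distinguishable from rewards.
Suppose that a fair coin decides a reward two steps ahead.
From $z$ the coin is tossed on the first transition, and from $y$ on the second.
The two states produce the same law of rewards, yet $d_3(z,y)=1/2$.

\begin{theorem}[Polynomial cost with an unknown abstract MDP]\label{thm:sep}
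Let $0<\eps\le1$, $N\le H$, and $\sum_{t>H-N}w_t\le\eps/2$.
Put $\lambda=64kAH^2/(\Delta\eps^2)$.

(a) If $M$ is a disjoint union of any finite number of $(N,\Delta)$-separated $k$-state MDPs, then $\Lambda(M,\eps)\le\lambda$.

(b) Let $\Phi$ consist of maps into $\{1,\dots,k\}$.
Suppose that $\phi^\star\in\Phi$ is an $\alpha$-reduction of every task onto the same unknown $(N,\Delta)$-separated MDP.
Then an agent achieves average expected loss at most $3\eps+6\lambda H\alpha$ over
\[
T=\widetilde O\!\left(\frac{k^2A^2H^8\,(\ln|\Phi|+k^2A)}{\Delta^2\eps^6}\right)
\]
episodes.
\end{theorem}

The condition on the weights says that the last $N$ steps matter little.
It holds for discounted and average reward once $H$ is large enough.
Random actions need not reach the abstract states, because the agent explores deliberately.

For the class of all automata with $k'$ memory states and outputs in $\{1,\dots,k\}$, we have $\ln|\Phi|\le(k'A+1)|\mathcal O|\ln k'+k'\ln k$.
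The cost is thus polynomial in the size of the agent's memory.

\subsection{Recursive abstractions transfer to every scale}\label{sec:transfer}

So far the agent keeps learning as the tasks grow.
We now freeze it after training.
Call $\phi^\star$ \emph{recursive} if there is a table $\delta$ with
\[
\phi^\star(h_1)=\delta(o_1),\qquad \phi^\star(h_{t+1})=\delta(\phi^\star(h_t),a_t,o_{t+1}).
\]
Fix a training task and a behaviour policy $\pi_b$.
An entry of $\delta$ is \emph{$\mu$-covered} if, with probability at least $\mu$ under $\pi_b$, it is used to compute one of $\phi^\star(h_1),\dots,\phi^\star(h_{H-N+1})$.

For an infinite-horizon test task, write
\[
J(\pi)=(1-\gamma)\,\E^\pi\sum_{t\ge1}\gamma^{t-1}R_t,
\qquad
\alpha_{\rm test}(\pi)=\E^\pi\sum_{t\ge1}\gamma^{t-1}e(h_t,a_t),
\]
where $e$ is the local error of $\phi^\star$ with respect to the training task's abstract MDP.

\begin{theorem}[Exact transfer across scales]\label{thm:transfer}
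Suppose the training task has a recursive exact reduction $\phi^\star$ onto an $(N,\Delta)$-separated $k$-state MDP, both unknown.
Suppose that every pair $(z,a)$ occurs in some $\mu$-covered entry.
For $\zeta,\beta\in(0,1)$, there is an agent that uses
\[
T=\widetilde O\!\left(\frac{k^2A^2|\mathcal O|\,(k+|\mathcal O|)\,N^4}{\mu\Delta^2\zeta}+\frac{k}{\mu\zeta^2}\right)
\]
training episodes and, with probability at least $1-\beta$, has the following guarantee.
In every test task that uses only $\mu$-covered entries, its abstraction equals $\phi^\star$ on every history, up to renaming states.
Moreover, for every $\gamma<1$, the optimal policy $\widehat\pi$ of its estimated abstract MDP satisfies
\[
J(\pi)-J(\widehat\pi)\le\alpha_{\rm test}(\pi)+\alpha_{\rm test}(\widehat\pi)+\frac{2\zeta}{1-\gamma}
\qquad\text{for every policy }\pi .
\]
\end{theorem}

Coverage is required only of the table, which has $(kA+1)|\mathcal O|$ entries.
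Test histories may be arbitrarily long and may have probability zero in training.
The terms $\alpha_{\rm test}$ measure a real change in the abstract task and vanish if there is none.
Learning the abstraction contributes no error at any scale.

\subsection{Size alone does not determine learnability or transfer}\label{sec:examples}

\paragraph{Deterministic abstract MDPs.}
If $M$ is deterministic, then $\Lambda(M,\eps)\le|Z_1|/\eps$, however poorly its states are separated (Appendix~\ref{app:examples}).
This includes a combination lock with a known combination.

\paragraph{The coin lock.}
Take states $(i,c)$ with $1\le i\le\ell$ and $c\in\{0,1\}$, an absorbing goal with reward one, and an absorbing failure state.
All other rewards are zero.
In $(i,c)$, action $c$ leads to $(i+1,c')$ for a fair coin $c'$, or to the goal if $i=\ell$.
The other action leads to failure.
This MDP is $(\ell+1,2^{-\ell})$-separated.
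For $\ell\ge2$, $H=8(\ell+1)$, and $w_t=1/H$, its price satisfies $\Lambda(M,1/4)\ge2^\ell/(8H)$ (Appendix~\ref{app:examples}).
By Theorem~\ref{thm:main}(b), a polynomial dependence on $1/\Delta$ in Theorem~\ref{thm:sep} is unavoidable.

\paragraph{Two bit streams.}
The agent sees bits $(x_1,y_1)$, then $(x_2,y_2)$, and is then rewarded for naming a parity.
Afterwards it sees only blanks.
In one world the parity is $x_1\oplus x_2$, and in another it is $y_1\oplus y_2$.
Training bits are uniform subject to the two parities being equal, and test bits are uniform.
In each world the running parity gives a recursive exact reduction of both tasks, and random training actions cover every entry used in testing.
The two worlds produce identical training data, so in one of them the test error is at least $1/4$.
Theorem~\ref{thm:transfer} does not apply because the two abstract states after the first observation are bisimilar.
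Its separation assumption therefore cannot simply be dropped.

\section{Discussion}\label{sec:discussion}

\citet{maillard2011} and \citet{ortner2019} select a Markov representation in an arbitrary environment at a cost polynomial in $|\Phi|$.
Logarithmic dependence has been obtained by restricting the environment or the mode of access.
Block MDPs require observations to be drawn afresh from the latent state \citep{du2019}.
\citet{efroni2022} allow correlated exogenous noise with nearly deterministic latent dynamics.
\citet{xie2023} assume coverability and Bellman completeness, and \citet{mhammedi2024} replace completeness by resets.
Theorem~\ref{thm:sep} restricts only the abstract MDP.
In particular, it covers exogenous block MDPs with stochastic, separated latent dynamics.

The work closest in aim is that of \citet{amortila2024}, who ask which properties of a latent MDP guarantee learnability from rich observations.
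They give negative results for many classes and a sufficient condition, pushforward coverability.
Theorem~\ref{thm:main} gives a necessary and sufficient condition in our setting, where observations may depend arbitrarily on the past.
Its lower bound extends the tree constructions of \citet{modi2020} and \citet{amortila2024} from particular hard models to every abstract MDP.

Trading reward against information is the idea behind the decision-estimation coefficient and its variants \citep{foster2021,foster2023,liu2025}.
Those quantities are defined by optimizing over the environments under consideration.
Here that optimization is reduced to a dynamic program on distributions over $Z$.
Our agent uses the optimistic term of \citet{zhang2022}, and the proof of Theorem~\ref{thm:sep} uses a decoupling step of the kind found there.
The game resembles mean-field control with common noise \citep{carmona2023}, and its convex envelope is familiar from \citet{aumann1995}.
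Lemma~\ref{lem:probe} rests on the view of bisimulation metrics as optimal couplings of processes \citep{calo2024}.

The table in Theorem~\ref{thm:transfer} is built by state merging, following \citet{clark2004}.
\citet{ronca2022} apply such methods in RL to automata that determine the law of the next observation.
Here, two histories with the same abstract state can have unrelated observation laws, so their futures cannot be compared directly.
Lemma~\ref{lem:signature} supplies the missing test, using a pairwise tournament as in \citet{xie2021}.
\citet{chen2025} obtain exact length generalization for automata from noiseless labels on all short strings.
Theorem~\ref{thm:transfer} needs only noisy rewards and coverage of the table.

\subsection{Limitations and future directions}

The bounds of Theorem~\ref{thm:main} differ by a square and by factors of $H$ and $1/\eps$.
They describe the worst case over classes and environments, and a structured class may be easier.
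Our agents enumerate candidates and are not computationally efficient.

Theorem~\ref{thm:main} multiplies the approximation error by $\lambda H$.
It therefore says little about coarse reductions that are accurate only under goal-directed policies, such as the two-state chain reduction of \citet{mustakim2026}.
We do not settle the cost of learning exogenous block MDPs without separation, nor of learning abstractions that preserve only values or policies.

\section{Conclusion}

The worst-case cost of finding a model reduction is governed by a game on the abstract MDP, and the world enters the upper bound only through $\log|\Phi|$.
A small abstract state space is not enough for efficient learning or for transfer.
A small and separated one is enough for learning, and if it is also recursive and covered in training, what is learned carries over to every scale.

\appendix
\section{Lemmas and proofs}\label{app}

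\subsection{Properties of the game}\label{app:game}

Put $L=1+\lambda H\le2\lambda H$.
For matrices $X$ and $g$ indexed by $Z\times Z$, write
\[
\|X\|_p=\sum_{z,y}p(z)|X(z,y)|,\qquad \ip Xg_p=\sum_{z,y}p(z)X(z,y)g(z,y).
\]

\begin{lemma}[Linear certificate]\label{lem:cert}
For all $t,p,a$ there is $g:Z\times Z\to[-L,L]$ such that every stochastic matrix $K$ satisfies
\[
U_{t+1}(pK)\ge C_t(p,a)+\ip{K-P_a}{g}_p .
\]
\end{lemma}

\begin{proof}
Both $\ip p{r_a}$ and $b(p,a)$ are $1$-Lipschitz in $p$ for the $\ell_1$ norm, and stochastic matrices do not increase $\ell_1$ distances.
By backward induction, every $U_t$ is $L$-Lipschitz.

For a stochastic matrix $X$, let $\Gamma(X)=\inf_{\E K=X}\E\,U_{t+1}(pK)$.
Then $\Gamma$ is convex, $\Gamma(X)\le U_{t+1}(pX)$, and $\Gamma(P_a)=C_t(p,a)$.
We claim that, for all stochastic $X$ and $X'$,
\begin{equation}\label{eq:lip}
\Gamma(X')\le\Gamma(X)+L\|X-X'\|_p .
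\end{equation}
For each $z$, take a maximal coupling of $X(z,\cdot)$ and $X'(z,\cdot)$, and let the stochastic matrix $T_z$ be its conditional law of the second coordinate given the first.
Given $K$ with mean $X$, define $K'(z,\cdot)=K(z,\cdot)T_z$.
Then $\E K'=X'$ and
\[
\E\|K'(z,\cdot)-K(z,\cdot)\|_1\le2\sum_yX(z,y)\big(1-T_z(y,y)\big)=\|X(z,\cdot)-X'(z,\cdot)\|_1 .
\]
Hence $\E\|pK'-pK\|_1\le\|X-X'\|_p$, which proves \eqref{eq:lip}.

In particular $\Gamma$ is continuous.
Taking $X'=P_a$ in \eqref{eq:lip} gives
\[
\min_X\ \max_{\|g\|_\infty\le L}\ \big\{\Gamma(X)-\Gamma(P_a)-\ip{X-P_a}g_p\big\}\ge0 .
\]
The expression is continuous, convex in $X$, and affine in $g$, and both domains are compact and convex.
By the minimax theorem, a single $g$ makes it nonnegative for all $X$.
Now use $\Gamma(K)\le U_{t+1}(pK)$.
\end{proof}

\begin{lemma}[A good opponent]\label{lem:opp}
Suppose that \eqref{eq:price} fails for $\lambda$.
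Then there are a distribution $p_1$ on $Z_1$ and, for each $(t,p,a)$, a finitely supported law $\nu(t,p,a)$ with mean $P_a$, such that the following holds.
If $K_t$ is drawn afresh from $\nu(t,p_t,a_t)$ and $p_{t+1}=p_tK_t$, then every randomized, history-dependent strategy satisfies
\begin{equation}\label{eq:opp}
\E\sum_{t\le H}\big[w_t\ip{p_t}{r_{a_t}}+\lambda b(p_t,a_t)\big]\le\ip{p_1}{V_1}-\eps\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $p_1$ with $U_1(p_1)=\ip{p_1}{V_1}-\eps-\theta$ for some $\theta>0$.
Choose each $\nu(t,p,a)$ within $\theta/H$ of the infimum in \eqref{eq:game}.
Given the past, the payoff at step $t$ plus $U_{t+1}(p_{t+1})$ has mean at most $U_t(p_t)+\theta/H$.
Sum over $t$.
\end{proof}

A \emph{particle} in such a play is a sequence with $z_1\sim p_1$ and $z_{t+1}\sim K_t(z_t,\cdot)$, drawn with its own randomness.
Particles have two properties.
\begin{itemize}
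\item[(P1)] Given everything up to and including $a_t$, the law of $z_{t+1}$ is $P_{a_t}(z_t,\cdot)$.
\item[(P2)] Given the play, particles that the player ignores are independent, and each has law $p_t$ at time $t$.
\end{itemize}

We can now see that $\Lambda$ is well defined.
Suppose that \eqref{eq:price} fails, and take two particles $z$ and $x$.
Under uniform actions, (P2) and \eqref{eq:opp} give $\E\sum_t|r_{a_t}(z_t)-r_{a_t}(x_t)|\le1/\lambda$.
Playing optimally for $z$ instead multiplies the probability of each outcome by at most $A^H$.
That strategy therefore has $\E\sum_tw_tr_{a_t}(x_t)\ge\ip{p_1}{V_1}-A^H/\lambda$.
By (P2) and \eqref{eq:opp}, $\lambda\le A^H/\eps$.
Since $U_1(p)$ is continuous and nondecreasing in $\lambda$, condition \eqref{eq:price} holds exactly on an interval $[\Lambda,\infty)$ with $\Lambda\le A^H/\eps$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\emph{The agent.}
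In each episode the agent holds a distribution $\rho$ on $\Phi$.
At step $t$ it forms $p_t(z)=\rho\{\phi:\phi(h_t)=z\}$ and plays a maximizer $a_t$ of \eqref{eq:game}.
Let $g_t$ be the certificate of Lemma~\ref{lem:cert} for $(t,p_t,a_t)$, and put
\[
s_t(z)=\sum_yp_t(y)\sign\big(r_{a_t}(z)-r_{a_t}(y)\big).
\]
By antisymmetry, $\ip{p_t}{s_t}=0$ and $\sum_zp_t(z)s_t(z)r_{a_t}(z)=b(p_t,a_t)/2$.
After the episode, a candidate $\phi$ with labels $z_t=\phi(h_t)$ receives the loss
\begin{align*}
\ell(\phi)=-V_1(z_1)&+\sum_{t\le H}\big(w_t+2\lambda s_t(z_t)\big)\big(r_{a_t}(z_t)-R_t\big)\\
&+\sum_{t\le H}\Big[\sum_yP_{a_t}(z_t,y)g_t(z_t,y)-g_t(z_t,z_{t+1})\Big].
\end{align*}
We have $|\ell(\phi)|\le2L+2LH\le8\lambda H^2$.

The agent updates $\rho$ by exponential weights.
For any sequence of losses in an interval of length $B$, exponential weights with a rate tuned to $T$ has regret at most $B\sqrt{T\ln|\Phi|/2}$ \citep[Theorem~2.2]{cesa2006}.
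Thus
\begin{equation}\label{eq:hedge}
\sum_{n\le T}\big[\ip{\rho_n}{\ell_n}-\ell_n(\phi^\star)\big]\le12\lambda H^2\sqrt{T\ln|\Phi|}.
\end{equation}

\emph{The committee's loss.}
Let $K_t(z,y)$ be the $\rho$-probability that $\phi(h_{t+1})=y$ given $\phi(h_t)=z$.
Rows with $p_t(z)=0$ are chosen arbitrarily.
Then $p_{t+1}=p_tK_t$.
The $\rho$-average of the step-$t$ terms of $\ell$ is
\[
w_t\ip{p_t}{r_{a_t}}+\lambda b(p_t,a_t)-\ip{K_t-P_{a_t}}{g_t}_{p_t}-w_tR_t .
\]
By Lemma~\ref{lem:cert} and the choice of $a_t$, this is at least $U_t(p_t)-U_{t+1}(p_{t+1})-w_tR_t$.
Summing over $t$ and using \eqref{eq:price}, every episode satisfies
\begin{equation}\label{eq:crowd}
\ip\rho\ell\ge U_1(p_1)-\ip{p_1}{V_1}-G\ge-\eps-G .
\end{equation}

\emph{The loss of $\phi^\star$.}
Condition on earlier episodes and on the current task, and let $z_t=\phi^\star(h_t)$.
Under any policy,
\[
\E[w_tR_t+V_{t+1}(z_{t+1})\mid h_t,a_t]\le V_t(z_t)+e(h_t,a_t).
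\]
Summing gives $J^\star\le\E V_1(z_1)+\alpha$.
The functions $s_t$ and $g_t$ are determined by $h_t$.
Hence the step-$t$ terms of $\ell(\phi^\star)$ have conditional mean at most $2L\,e(h_t,a_t)$.
It follows that
\begin{equation}\label{eq:truth}
\E\,\ell(\phi^\star)\le-\E V_1(z_1)+2L\alpha\le-J^\star+6\lambda H\alpha .
\end{equation}
By \eqref{eq:crowd} and \eqref{eq:truth},
\[
\E[J^\star_n-G_n]\le\eps+6\lambda H\alpha+\E\big[\ip{\rho_n}{\ell_n}-\ell_n(\phi^\star)\big].
\]
Sum over $n$ and apply \eqref{eq:hedge}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\emph{The tasks.}
Take $p_1$ and $\nu$ from Lemma~\ref{lem:opp}.
In each episode the environment runs the game with $m$ particles.
It shows the agent the observation $o_t=(t,p_t,x^1_t,\dots,x^m_t)$, which has finitely many possible values.
In task $i$, the reward is Bernoulli with mean $r_{a_t}(x^i_t)$.
Let $\phi_i(h_t)=x^i_t$.
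By (P1), $\phi_i$ is an exact reduction of task $i$, and $J^\star=\ip{p_1}{V_1}$.

In a reference task $0$, the reward is instead Bernoulli with mean $\ip{p_t}{r_{a_t}}$.
In each episode of task $0$, the agent acts as a randomized strategy in the game.
So \eqref{eq:opp} gives, for every episode,
\begin{equation}\label{eq:ref}
\E_0G\le J^\star-\eps,\qquad \E_0\sum_tb(p_t,a_t)\le1/\lambda .
\end{equation}

\emph{The particles track the game.}
Let $\widehat p_t$ be the empirical distribution of the particles.
Given the past and $K_t$, they move independently.
Thus $\widehat p_{t+1}(z)$ has conditional mean $(\widehat p_tK_t)(z)$ and conditional variance at most $(\widehat p_tK_t)(z)/m$.
By Cauchy--Schwarz, $\E_0\|\widehat p_{t+1}-\widehat p_tK_t\|_1\le\sqrt{|Z|/m}$.
The same bound holds for $\widehat p_1-p_1$.
Since $K_t$ does not increase $\ell_1$ distances, $\E_0\|\widehat p_t-p_t\|_1\le t\sqrt{|Z|/m}$.
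Therefore, in every episode,
\begin{equation}\label{eq:close}
\frac1m\sum_{i=1}^m\E_0\sum_t\big|r_{a_t}(x^i_t)-\ip{p_t}{r_{a_t}}\big|
\le\E_0\sum_t\big[b(p_t,a_t)+\|\widehat p_t-p_t\|_1\big]\le\frac2\lambda .
\end{equation}

\emph{Coupling.}
Let $T=\lfloor\eps\lambda/4\rfloor$.
Run the agent in tasks $i$ and $0$ with shared randomness, generating each reward by comparing its mean with a common uniform variable.
The runs agree until two rewards first differ.
The probability that this happens within $T$ episodes is at most the expected sum, in task $0$, of the absolute differences of the reward means.
By \eqref{eq:close}, for some $i$ this is at most $2T/\lambda\le\eps/2$.
Returns lie in $[0,1]$, so \eqref{eq:ref} gives $\E_iG_n\le J^\star-\eps/2$ for all $n\le T$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Distances between states of different models are computed in their disjoint union.
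Let $D_n(p)=\sum_{z,y}p(z)p(y)d_n(z,y)$.

\begin{lemma}[Random actions expose disagreement]\label{lem:probe}
From position $p$, against any opponent, $n$ uniformly random actions collect a sum of $b$-values with mean at least $D_n(p)$.
\end{lemma}

\begin{proof}
If $\E K=P_a$, then $\E[K(z,\cdot)\otimes K(y,\cdot)]$ is a coupling of $P_a(z,\cdot)$ and $P_a(y,\cdot)$.
Writing $K_a$ for the opponent's reply to $a$, we get
\[
D_n(p)\le\frac1A\sum_a\big[b(p,a)+\E D_{n-1}(pK_a)\big].
\]
The claim follows by induction on $n$.
\end{proof}

\begin{proof}[Proof of part (a)]
Suppose that $\lambda<\Lambda(M,\eps)$, and fix the opponent of Lemma~\ref{lem:opp}.
Write $d=d_N$, $H'=H-N$, and $\kappa=1/(\lambda\Delta)$.
Any strategy can be followed until a time $t\le H'+1$ and then continued with uniform actions.
So \eqref{eq:opp} and Lemma~\ref{lem:probe} show that every strategy has $\E D_N(p_t)\le1/\lambda$.
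By Markov's inequality, if $x$ and $y$ are conditionally independent draws from $p_t$, then
\begin{equation}\label{eq:near}
\Pr\big(d(x,y)\ge\Delta/4\big)\le4\kappa\qquad(t\le H'+1).
\end{equation}
Every strategy also has $\E\,b(p_t,a_t)\le1/\lambda\le\kappa$.

\emph{A strategy for each model.}
Let $q$ be the distribution that $p_1$ induces on the components of $M$.
For a component $c$ and any $x\in Z$, let $f_c(x)$ be a state of $c$ nearest to $x$.
By separation, a state of $c$ at distance less than $\Delta/2$ from $x$ must be $f_c(x)$.
At step $t$, the strategy $\sigma_c$ draws a fresh $y_t\sim p_t$ and plays a maximizer of $Q_t(f_c(y_t),\cdot)$.
We show that $\sigma_c$ with $c\sim q$ violates \eqref{eq:opp}.

Define $\psi_{c,t}(x,a)=1$ if $d(x,f_c(x))\ge\Delta/4$, and otherwise
\[
\psi_{c,t}(x,a)=\Big|Q_t(f_c(x),a)-w_tr_a(x)-\sum_{x'}P_a(x,x')V_{t+1}(f_c(x'))\Big|\le1 .
\]
Run $\sigma_c$ with an ignored particle $x$, and put
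\[
\Theta_t=V_t(f_c(x_t))-w_tr_{a_t}(x_t)-\sum_{x'}P_{a_t}(x_t,x')V_{t+1}(f_c(x'))\le1 .
\]
If both $d(x_t,f_c(x_t))$ and $d(x_t,y_t)$ are less than $\Delta/4$, then $f_c(y_t)=f_c(x_t)$.
In that case $a_t$ is optimal at $f_c(x_t)$, and $\Theta_t\le\psi_{c,t}(x_t,a_t)$.
By \eqref{eq:near}, for $t\le H'$,
\begin{equation}\label{eq:theta}
\E\,\Theta_t\le\E\,\psi_{c,t}(x_t,a_t)+4\kappa .
\end{equation}

\emph{Decoupling.}
Fix $t\le H'$.
Let $\omega_c$ be the law of $(x_t,a_t)$ under $\sigma_c$, and let $\bar\omega=\E_{c\sim q}\,\omega_c$.
A particle never leaves its component, so $\omega_c(x,a)$ is at most the $q$-mass of the component of $x$.
Summing over the support of $\bar\omega$, we obtain $\E_c\sum_{x,a}\omega_c(x,a)^2/\bar\omega(x,a)\le kA$.
By Cauchy--Schwarz and $\psi^2\le\psi$,
\begin{equation}\label{eq:dec}
\E_c\ip{\omega_c}{\psi_{c,t}}\le\sqrt{kA\;\E_c\ip{\bar\omega}{\psi_{c,t}}} .
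\end{equation}

To bound the right side, run $\sigma_{c'}$ with $c'\sim q$ and two ignored particles $x$ and $z$.
Let $c$ be the component of $z$.
Then $c\sim q$ is independent of $(x_t,a_t)\sim\bar\omega$.
If $d(x_t,z_t)<\Delta/4$, then $f_c(x_t)=z_t$.
Let $\mathcal F_t$ denote everything up to and including $a_t$.
In this case (P1) gives
\begin{align*}
\psi_{c,t}(x_t,a_t)
&\le|r_{a_t}(z_t)-r_{a_t}(x_t)|+\big|\E[V_{t+1}(z_{t+1})-V_{t+1}(f_c(x_{t+1}))\mid\mathcal F_t]\big|\\
&\le|r_{a_t}(z_t)-r_{a_t}(x_t)|+\Pr\big(d(x_{t+1},z_{t+1})\ge\Delta/4\mid\mathcal F_t\big).
\end{align*}
By (P2) and \eqref{eq:near}, $\E_c\ip{\bar\omega}{\psi_{c,t}}\le4\kappa+\kappa+4\kappa=9\kappa$.
With \eqref{eq:theta} and \eqref{eq:dec}, this yields $\E\,\Theta_t\le3\sqrt{kA\kappa}+4\kappa$ when $c\sim q$.

\emph{Summation.}
Realize $c$ as the component of some $z_1\sim p_1$ independent of $x_1$.
Then \eqref{eq:near} gives $\E V_1(f_c(x_1))\ge\ip{p_1}{V_1}-4\kappa$.
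The condition on the weights gives $V_{H'+1}\le\eps/2$.
By (P1), the value terms in $\sum_{t\le H'}\E\,\Theta_t$ telescope.
Using (P2) and $H'+1\le H$, we conclude that
\[
\E\sum_{t\le H'}w_t\ip{p_t}{r_{a_t}}\ge\ip{p_1}{V_1}-\frac\eps2-4H\kappa-3H\sqrt{kA\kappa}.
\]
Since $\kappa=\eps^2/(64kAH^2)$, the right side is at least $\ip{p_1}{V_1}-15\eps/16$.
This contradicts \eqref{eq:opp}.
\end{proof}

\begin{proof}[Proof of part (b)]
For $\theta\in(0,1]$, divide the parameter cube $[0,1]^{k(k+1)A}$ into cells of side at most $\theta/(k+1)$.
Choose one $(N,\Delta)$-separated model from each cell that contains one, and call the resulting set $\mathcal N_\theta$.
Then $|\mathcal N_\theta|\le\lceil(k+1)/\theta\rceil^{k(k+1)A}$.
Replacing a separated model by the representative of its cell changes each local error by at most $\theta$.

Take $\theta=\eps/(6\lambda H^2)$.
Apply Theorem~\ref{thm:main}(a) to the disjoint union of $\mathcal N_\theta$, with the class $\Phi\times\mathcal N_\theta$ and error $\alpha+H\theta$.
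The average loss is at most $3\eps+6\lambda H\alpha$ once $T\ge144\lambda^2H^4\eps^{-2}\ln(|\Phi||\mathcal N_\theta|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

Let $\theta=\Delta/(20N^2)$.
Work in the disjoint union of $\mathcal N_\theta$, and let $M'$ be the representative of the true model.
A \emph{probe} is a run of $N$ uniformly random actions from some history.
A \emph{candidate} $j$ consists of a model in $\mathcal N_\theta$, a table of entries $(z,a,o)$, and an initial state $z_j$.
It assigns a sequence of $N+1$ states to each probe.
The set $\mathcal C$ of candidates has size at most $k^{kA|\mathcal O|+1}|\mathcal N_\theta|$.

\begin{lemma}[Signatures]\label{lem:signature}
Suppose that $n$ probes start at adaptively chosen histories that all have abstract state $z^\star$.
From these probes one can compute a state whose $d_N$-distance from the copy of $z^\star$ in $M'$ is at most $\Delta/5$, except with probability $2|\mathcal C|\exp(-n\Delta^2/(800N^4))$.
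\end{lemma}

\begin{proof}
Fix candidates $i$ and $j$, and let $x_t$ and $y_t$ be their states along a probe.
Put $s_t=\sign(r_{a_t}(y_t)-r_{a_t}(x_t))$.
By Kantorovich duality, there is a function $g_t$ with values in $[0,N-t]$ that is $1$-Lipschitz for $d_{N-t}$ and satisfies
\[
(P_{a_t}g_t)(y_t)-(P_{a_t}g_t)(x_t)=W_{N-t}\big(P_{a_t}(x_t,\cdot),P_{a_t}(y_t,\cdot)\big).
\]
Choose it as a fixed function of $(t,x_t,y_t,a_t)$.
For a state sequence $u$, define
\[
S_{ij}(u)=\sum_{t=1}^N\big[s_t(r_{a_t}(u_t)-R_t)+(P_{a_t}g_t)(u_t)-g_t(u_{t+1})\big]\in[-N^2,N^2].
\]
The Lipschitz property gives
\[
S_{ij}(y)-S_{ij}(x)\ge\sum_{t=1}^N\Big[|r_{a_t}(y_t)-r_{a_t}(x_t)|+W_{N-t}\big(P_{a_t}(x_t,\cdot),P_{a_t}(y_t,\cdot)\big)-d_{N-t}(x_{t+1},y_{t+1})\Big].
\]
Averaged over the uniform action $a_t$, the first two terms equal $d_{N-t+1}(x_t,y_t)$.
So, conditionally on everything before the probe,
\[
\E[S_{ij}(y)-S_{ij}(x)]\ge d_N(z_i,z_j).
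\]

Let $\star$ be the candidate consisting of $M'$, the true table, and $z^\star$.
Its local errors are at most $\theta$.
If $u$ is its state sequence, then $|\E S_{ij}(u)|\le N^2\theta=\Delta/20$.
Writing $Y_{ij}=S_{ij}(y)$, we obtain for all $i$ and $j$
\[
\E Y_{i\star}\le\Delta/20,\qquad \E Y_{\star j}\ge d_N(z_\star,z_j)-\Delta/20 .
\]
Let $\bar Y_{ij}$ be the average over the probes.
By the Azuma--Hoeffding inequality and a union bound, except with the stated probability,
\[
\bar Y_{i\star}\le\Delta/10,\qquad \bar Y_{\star j}\ge d_N(z_\star,z_j)-\Delta/10\qquad\text{for all }i,j.
\]
Output $z_j$ for a candidate $j$ that minimizes $\max_i\bar Y_{ij}$.
Then $d_N(z_\star,z_j)-\Delta/10\le\bar Y_{\star j}\le\max_i\bar Y_{i\star}\le\Delta/10$.
\end{proof}

\emph{The agent.}
Let $F=(kA+1)|\mathcal O|$ and $n=\lceil800N^4\Delta^{-2}\ln(4|\mathcal C|F/\beta)\rceil$.
The agent keeps a list of states, each with a signature, and a partial table.
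Both are initially empty.
In each episode it follows $\pi_b$ and tracks its state with the table.
At the first time $t\le H-N+1$ at which the needed entry is missing, it runs a probe, files the probe under that entry, and ignores the rest of the episode.

When an entry has $n$ probes, the agent computes their signature by Lemma~\ref{lem:signature}.
It points the entry to a listed state whose signature is within $\Delta/2$.
If there is none, it adds a new state with this signature and points the entry to it.

\emph{The table is correct.}
For each entry of the true table, consider the first $n$ probes that start just after that entry is used.
They all start in the same abstract state.
With probability at least $1-\beta/2$, Lemma~\ref{lem:signature} succeeds for every such batch that is completed.
On this event, signatures of the same state are within $2\Delta/5$, and signatures of different states are at least $3\Delta/5$ apart.

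We now use induction over the entries filled.
While the listed states name distinct true states and the filled entries agree with $\delta$, the agent's batches are exactly the batches above.
The next entry is therefore filled correctly as well.
In particular, at most $Fn$ episodes contain a probe.

\emph{The table and the model are complete.}
Couple each episode with an ideal episode that follows $\pi_b$ throughout and agrees with it until a probe starts.
The ideal episodes are independent and identically distributed.
For each pair $(z,a)$, record the reward and the next abstract state at its first occurrence at a time $t\le H-N$ in each ideal episode.
Given which episodes contain the pair, these records are independent, with mean reward $r_a(z)$ and next-state law $P_a(z,\cdot)$.

For a sufficiently large absolute constant $C$, take
\[
T\ge\frac C\mu\Big(\frac{Fn}{\zeta}+\frac{k+\ln(F/\beta)}{\zeta^2}\Big).
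\]
This is of the order stated in the theorem.
Apply the Chernoff and Hoeffding bounds, with a union bound over entries and over subsets of the $k$ states.
With probability at least $1-\beta/2$, each covered entry is used in at least $T\mu/2$ ideal episodes, and the records of each pair estimate its reward and transition row with total error at most $\zeta/2$.

Since $T\mu/2>Fn$, each covered entry is used in an episode without a probe, so it has been filled.
The agent estimates the model from the episodes without a probe.
This removes at most a fraction $2Fn/(T\mu)$ of the records of any pair, and so adds at most $6Fn/(T\mu)\le\zeta/2$ to the error.
The estimated model $\widehat M$ is thus within $\zeta$ of the true one at every pair.

\emph{The test task.}
If only covered entries are used, induction on $t$ shows that the learned table outputs $z_t=\phi^\star(h_t)$ on every history.
Let $\widehat V\in[0,1]$ be the optimal normalized discounted value of $\widehat M$.
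Under any policy,
\[
\E[(1-\gamma)R_t+\gamma\widehat V(z_{t+1})\mid h_t,a_t]\le\widehat V(z_t)+e(h_t,a_t)+\zeta .
\]
Under $\widehat\pi$, the left side is also at least $\widehat V(z_t)-e(h_t,a_t)-\zeta$.
Multiply by $\gamma^{t-1}$, sum over $t$, and subtract the two resulting bounds. \qed

\subsection{Calculations for the examples}\label{app:examples}

\emph{Deterministic MDPs.}
Here $\E K=P_a$ forces $K=P_a$.
Let $\lambda=|Z_1|/\eps$.
Among the start states with $p(z)\ge1/\lambda$, choose $z_1$ of largest value.
The remaining start states have total mass at most $\eps$, so $V_1(z_1)\ge\ip p{V_1}-\eps$.
Play an optimal action sequence for $z_1$, with path $z_t$.
Then $p_t(z_t)\ge1/\lambda$, and hence $\lambda b(p_t,a_t)\ge|r_{a_t}(z_t)-\ip{p_t}{r_{a_t}}|$.
The payoff at step $t$ is at least $w_tr_{a_t}(z_t)$, so $U_1(p)\ge V_1(z_1)$.

\emph{The coin lock.}
Let $p_1$ be uniform on $(1,0)$ and $(1,1)$, and let the opponent always choose $K=P_a$.
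Every action sends half of the mass in the lock to failure.
The goal never has mass above $2^{-\ell}$, so $U_1(p_1)\le2^{-\ell}(1+2\lambda H)$.
Since $\ip{p_1}{V_1}\ge7/8$, condition \eqref{eq:price} with $\eps=1/4$ forces $\lambda\ge2^\ell/(8H)$.

For separation, let $v_n$ be the expected sum of $n$ rewards under uniform actions.
By induction, $v_n$ is $1$-Lipschitz for $d_n$.
The value of $v_{\ell+1}$ is $0$ at failure, $i\,2^{i-\ell-1}$ at $(i,c)$, and $\ell+1$ at the goal.
These numbers differ by at least $2^{-\ell}$.
Finally, each action sends one of $(i,0)$ and $(i,1)$ to failure and the other to states with $v_\ell=i\,2^{i-\ell}$.
Their distance is therefore also at least $2^{-\ell}$.

\end{document}
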